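# Fused Feedback Can Cost √d Times More Than Its Modalities: A Tight Separation for Joint ε-Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Under unaligned fused feedback, reward and dueling queries are governed by different linear parameters, and the learner seeks one arm that is ε-optimal for both. The existing lower bound adds one hardness term per modality. We show that the true cost can exceed any such sum by a polynomial factor. Assume bounded scores, constant confidence, and an arm that is jointly ε-optimal with slack $\rho\le1/24$. For arbitrarily large $d$, we construct a finite arm set in $\mathbb R^d$ on which the minimax cost is $\Theta(d/\rho^2)$ if either parameter is revealed, but $\Theta(d^{3/2}/\rho^2)$ if neither is. The extra cost can be paid entirely in either modality, and no arm set has a larger ratio, up to a constant. The same jump can be placed between $q-1$ and $q$ unknown parameters for every fixed $q\ge2$. The lower bound holds for fully adaptive learners, even if they only decide whether a jointly ε-optimal arm exists.

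## 1 Introduction

Ratings and pairwise preferences may measure different qualities of the same candidates. Anonymous (2027) model this by giving reward and dueling feedback separate linear parameters, and ask for an arm that is nearly best under both. They propose the algorithm WIT-BOTELIM. Their lower bound counts the necessary reward queries and duels separately and adds the two counts. Under additional conditions on the instance, the leading terms of their bounds match up to logarithms.

This raises a basic question about fusion. Suppose that the problem is easy whenever one of the two parameters is known, whichever it is and whatever its value. Must it be easy when both are unknown? If so, sharper analyses of the individual modalities would settle the fused problem. We show that the answer is no, and determine the largest possible discrepancy.

**Main contributions.** All results concern bounded scores, success probability $0.9$, slack $\rho\le1/24$ and a fixed number $q\ge2$ of modalities.

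First, for arbitrarily large $d$ we construct an arm set on which every learner needs $\Omega(d^{3/2}/\rho^2)$ queries in the worst case (Theorem 1). The lower bound of Anonymous (2027) gives only $O(d/\rho^2)$ there.

Secondly, we give an algorithm for the same arm set that uses $O(d/\rho^2)$ queries once any one parameter is revealed (Theorem 3). This determines the achievable budgets up to constants: every modality needs order $d/\rho^2$ queries, and one modality, of the learner's choice, needs order $d^{3/2}/\rho^2$ (Corollary 4).

Finally, the separation is optimal. On every set of $K$ arms in dimension $d\ge24$, fusion costs at most $O(\min\{\sqrt d,\log K\})$ times as much as finding a $\rho$-best arm from rewards alone (Theorem 5).

### 1.1 Literature Review

**Fused bandits.** Wang et al. (2025) and Zeng et al. (2026) combine rewards and duels that agree on the best arm. The unaligned model and its identification targets are due to Anonymous (2027).

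**Structured best arm identification.** Fixed designs achieve a sample complexity governed by Gaussian width (Katz-Samuels et al., 2020; Maiti et al., 2026). The closest work to ours is Maiti et al. (2026), who show that adaptivity saves a polynomial factor on a union of orthogonal balls. Their learner locates a good ball by norm estimation and then learns only that ball. We borrow this block geometry and strategy, and extend their random-direction norm estimation to matrices. Their lower bound on that set concerns non-adaptive learners and one parameter. Ours holds for all learners, although each one-parameter problem remains easy.

**Bandits with multiple criteria.** Lindner et al. (2022) study a known objective with an unknown linear constraint, and Bian & Tan (2025) study fixed-budget identification of the best feasible arm. Gangrade et al. (2024) test feasibility of linear programs and give a lower bound linear in $d$. We know of no earlier result that polynomially separates, on one arm set, the minimax cost with all parameters unknown from the cost with any one revealed.

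**Proof techniques.** The lower bound combines three established ideas: superadditivity of information, as used for set disjointness (Bar-Yossef et al., 2004), the use of log-loss regret to bound information (see Kakade & Ng, 2004), and soft covering by random codes (Wyner, 1975; Cuff, 2016).

## 2 Problem Formulation

Let $\mathcal X\subset\mathbb R^d$ be a known set of $K$ arms whose differences span $\mathbb R^d$. There are $q$ modalities with parameters $\theta_1,\dots,\theta_q$, satisfying $|x^\top\theta_\ell|\le1$ for all $x\in\mathcal X$. Each round, the learner queries one modality.

- In a *reward* modality it selects $x$ and observes $x^\top\theta_\ell$ plus conditionally centered, 1-sub-Gaussian noise.
- In a *dueling* modality it selects $x\ne x'$, and $x$ wins with probability $\mu((x-x')^\top\theta_\ell)$, where $\mu(z)=1/(1+e^{-z})$.

The model of Anonymous (2027) has $q=2$, with one modality of each type. Define
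$$s(x)=(x^\top\theta_\ell)_{\ell\le q},\qquad h_\ell=\max_{x\in\mathcal X}x^\top\theta_\ell,\qquad \Delta(x)=\max_\ell\,(h_\ell-x^\top\theta_\ell).$$
We call $s(x)$ the *score vector* and $\Delta(x)$ the *fused gap*. Let $\Delta^\star=\min_{x\in\mathcal X}\Delta(x)$ and $\mathcal S_\varepsilon=\{x\in\mathcal X:\Delta(x)<\varepsilon\}$. For known $\varepsilon\ge\rho>0$, we consider two tasks.

- **Find.** Given that $\Delta^\star\le\varepsilon-\rho$, return an arm of $\mathcal S_\varepsilon$.
- **Decide.** Given that $|\Delta^\star-\varepsilon|\ge\rho$, report whether $\mathcal S_\varepsilon$ is empty.

A learner must succeed with probability at least $0.9$ on every such instance. Its *cost* is its worst-case expected number of queries. The *minimax cost* is the least achievable cost, maximized over $\varepsilon\ge\rho$. A parameter is *revealed* if the learner receives it before querying. Constants $c,C,C_0$ and asymptotic notation may depend on $q$, but on nothing else.

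### 2.1 Lower Bound

Fix $q\ge2$, a slack $\rho$ and positive integers $k,m$ such that
$$0<\rho\le1/24,\qquad m\ge C_0\log(k/\rho),\tag{1}$$
where $C_0$ is sufficiently large. Put $d=qkm$, $\xi=\rho/(300\sqrt q)$ and $Q=\{\pm m^{-1/2}\}^m$. Split $\mathbb R^d$ into $k$ *blocks*, and each block into $q$ *parts* of dimension $m$. A block contains two kinds of arms.

**Filler arms.** Let
$$F=\{(y_1,\dots,y_q):\ \max_i\|y_i\|\le1,\ \min_i\|y_i\|\le1/6\}.$$
The fillers form a $\xi$-net $F_0\subset F$ with $\log|F_0|=O(m\log(1/\rho))$. We include in $F_0$ the origin and every vector with one part in $Q$ and the other parts zero.

**Code arms.** A *code* consists of $M=\lfloor e^{m/512}\rfloor$ words $c_1,\dots,c_M\in Q^q$ whose parts satisfy
$$|c_{j,i}^\top c_{j',i}|\le1/8\qquad\text{for all } i \text{ and } j\ne j'.\tag{2}$$
The code arms are the vectors $c_j/3$.

Let $\mathcal X_{k,m}$ consist of a copy of these arms in every block. Then $\log K=O(m\log(1/\rho))$.

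**Theorem 1 (Lower bound).** *Under (1), there is a code such that, for $\varepsilon=9\rho$, every learner for Find or Decide on $\mathcal X_{k,m}$ has cost at least $c\,dm/\rho^2$.*

In the hard instances, modality $\ell$ values only part $\ell$ of each block. Every filler neglects some modality, so only a code arm can be jointly good. Such an arm exists when the parameters of one block form a codeword, and we show that this event is hard to detect. The proof is in Appendix B.

## 3 TwinElim: Using One Revealed Parameter

Our algorithm, TwinElim, receives an *advice vector* $\vartheta\in\mathbb R^d$. The advice is *valid* if, for some modality $\ell_0$, the restriction of $\vartheta-\theta_{\ell_0}$ to every block has norm at most $\xi$. A revealed parameter is valid advice.

Write $\vartheta_{a,i}$ for part $i$ of $\vartheta$ in block $a$. The code arm $c_j/3$ of block $a$ is *exceptional* if $|\vartheta_{a,i}^\top c_{j,i}|>\|\vartheta_{a,i}\|/2$ for some $i$.

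**Algorithm 1: TwinElim**

1. In each block $a$, let $Y_a$ be the union of $F$ and the exceptional code arms.
2. For each $\ell$, call Maximize with $\psi(z)=z_\ell$, and let $\widehat h_\ell$ be the returned value.
3. Call Maximize with $\psi(z)=\min_\ell(z_\ell-\widehat h_\ell)$, obtaining $(\widehat x,\widehat v)$.
4. Return $\widehat x$ and $\widehat\Delta=-\widehat v$.

**Subroutine Maximize$(\psi)$**

1. Select a block $a$ by median elimination on the values $V_a=\max_{y\in Y_a}\psi(s(y))$.
2. Estimate all $q$ parameters on that block, obtaining estimated scores $\widehat s$.
3. Maximize $\psi\circ\widehat s$ over $Y_a$, round to the nearest arm $x$ of the block, and return $(x,\psi(\widehat s(x)))$.

Appendix C specifies the estimators and their accuracies.

### 3.1 Twin Elimination

The advice is used only to list the exceptional arms. Every other code arm can be discarded because it has a *twin* in $F$ with essentially the same scores.

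**Lemma 2 (Twins).** *Each block has at most $7q$ exceptional arms. If the advice is valid, every other code arm $x$ has a point $y\in F$ in its block with $\|s(x)-s(y)\|_\infty\le\rho/900$. The same holds with $\vartheta=0$ if $\theta_1,\dots,\theta_q$ are linearly dependent.*

The twin depends on the unknown parameters, but the learner never has to compute it. The set $s(F)$ is a union of sums of ellipsoids in $\mathbb R^q$. It can be estimated to accuracy $\eta$ with $O(m/\eta^2)$ queries, without learning the parameters of the block.

### 3.2 Upper Bound of TwinElim

**Theorem 3 (Upper bound).** *Assume (1) and take any code. With valid advice, TwinElim uses $O((d+m^2)/\rho^2)$ queries in expectation on $\mathcal X_{k,m}$. With probability at least $0.95$,*
$$\Delta(\widehat x)\le\Delta^\star+3\rho/10,\qquad|\widehat\Delta-\Delta^\star|\le\rho/5,$$
*so it solves both Find and Decide. The same holds with $\vartheta=0$ if the parameters are linearly dependent. Moreover, valid advice can be obtained with probability at least $0.95$ from $O(dm/\rho^2)$ expected queries to any single modality.*

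Linear dependence covers aligned feedback. It also covers problems with fewer than $q$ modalities, by padding with zero parameters. Taking $k=m$ gives the separation.

**Corollary 4 (Separation).** *Let $0<\rho\le1/24$ and $d=qm^2$ with $m\ge C\log(1/\rho)$. There is a finite arm set in $\mathbb R^d$ on which Find has the following properties.*

1. *If any one modality is removed, or its parameter is revealed, the minimax cost is $\Theta(d/\rho^2)$.*
2. *If all $q$ parameters are unknown, the minimax cost is $\Theta(d^{3/2}/\rho^2)$.*
3. *In the latter case, worst-case expected budgets $n_1,\dots,n_q$ for the modalities suffice for all $\varepsilon$ if and only if, up to constant factors,*
$$\min_\ell n_\ell\gtrsim d/\rho^2\qquad\text{and}\qquad\max_\ell n_\ell\gtrsim d^{3/2}/\rho^2.$$

To state the converse, let $N_1(\mathcal X,\rho)$ be the least cost of finding an arm with gap below $\rho$ in a single reward modality. For $q=2$, this is the special case of Find in which $\varepsilon=\rho$ and the dueling parameter is revealed to be zero.

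**Theorem 5 (No larger separation).** *For every arm set with $d\ge24$ and every $0<\rho\le1/24$, Find and Decide have minimax cost*
$$O\big(\min\{\sqrt d,\log K\}\cdot N_1(\mathcal X,\rho)\big).$$

Corollary 4 attains the factor $\sqrt d$. For constant $\rho$ and $m\le k$ satisfying (1), Theorems 1 and 3 attain the factor $m=\Theta(\log K)$.

**Comparison with the existing lower bound.** For an arm with slack $\rho$, G-optimal designs bound the hardness terms of Anonymous (2027, Theorem 1) by $H^R\le4d/\rho^2$ and $H^D\le d/\rho^2$. Refining these terms separately cannot close the gap. By Corollary 4, each modality has a correct learner that queries it only $O(d/\rho^2)$ times. Hence any sum of per-modality lower bounds, each valid for all learners for Find, is $O(d/\rho^2)$ on our arm set.

**Comparison with WIT-BOTELIM.** Take $q=2$, $k=m$ and $\rho=1/d$. Bounded scores make the logistic curvature parameter a constant. The bound of Anonymous (2027, Theorem 3) then becomes
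$$O\big(d\rho^{-2}\log K+d(d+\log K)\log K\log(1/\rho)\big)=O(d^{3/2}\rho^{-2}\log d).$$
On this arm set, its worst-case value can therefore be improved by at most a factor $O(\log d)$.

**Remark 6.** The proof of Theorem 1 uses only truncated runs. It also applies to learners that are correct and stop within a given number of queries with probability $0.9$, which is the form of the WIT-BOTELIM guarantee.

## 4 Conclusion

With bounded scores and constant confidence, finding a jointly ε-optimal arm can cost order $\sqrt d$ times more than with any one parameter revealed, and this factor is optimal. In our construction, one modality must bear the extra cost, but the learner may choose which. A general tight lower bound for unaligned fusion must therefore couple the modalities.

## A Discussion on Further Work

We have not optimized the constants or their dependence on $q$, and we count queries rather than computation. The lower bound also applies to recovering all of $\mathcal S_\varepsilon$, but Theorem 3 does not address that task. It remains open to characterize the arm sets on which revealing one parameter gives a polynomial saving.

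## B Proofs of Lower Bound

### B.1 Hard Instances

For $\omega=(\omega_1,\dots,\omega_k)\in(Q^q)^k$, let $\theta_\ell$ equal $12\rho\,\omega_{a,\ell}$ on part $\ell$ of block $a$, and zero on all other parts. All scores lie in $[-1/2,1/2]$, and $h_\ell=12\rho$. Rewards take values $\pm1$ with the prescribed mean, so their noise is 1-sub-Gaussian. Every query thus has a binary answer.

Under the *null law* $P_0$, $\omega$ is uniform. Under the *planted law* $P_1$, we draw $\omega$ uniformly and replace one uniformly chosen block by a uniformly chosen codeword.

Call block $a$ *typical* if $\omega_{a,1}^\top c_{j,1}\le1/2$ for every $j$. By Hoeffding's inequality and (1), all unplanted blocks are typical with probability at least $1-kMe^{-m/8}\ge0.99$. The scores satisfy three properties:

- Every filler has some score at most $2\rho$.
- In a typical block, every code arm has first score at most $2\rho$.
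- In the planted block, the planted arm has all scores $4\rho$. By (2), the other code arms have all scores at most $\rho/2$.

Consequently, with probability at least $0.99$ under $P_0$, every fused gap is at least $10\rho$. With probability at least $0.99$ under $P_1$, the planted arm has fused gap $8\rho$ and all others have fused gap at least $10\rho$.

### B.2 Information Bound

**Lemma 7.** *Under $P_0$, the transcript $T$ of a deterministic learner making $n$ queries satisfies $I(\omega;T)\le24\rho\sqrt{qkn}$.*

*Proof.* Enlarge the parameter family to the convex set $\Theta$ in which each $12\rho\,\omega_{a,\ell}$ is replaced by an arbitrary vector of norm at most $12\rho$. Every element of $\Theta$ has norm at most $D=12\rho\sqrt{qk}$.

The negative log-likelihood of an answer is convex on $\Theta$, with gradient norm at most 2. For a reward this follows from $|x^\top\theta_\ell|\le1/2$ and the fact that parts of arms have norm at most 1. For a duel it follows because the logistic loss is 1-Lipschitz.

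Run projected online gradient descent on these losses, starting at zero with step size $D/(2\sqrt n)$. On every loss sequence, its regret against every point of $\Theta$ is at most $2D\sqrt n$ (Zinkevich, 2003).

Let $R$ be the law of the transcript when each answer is drawn using the current iterate, and let $P_\omega$ be its law under $\omega$. The regret bound says that $\log(P_\omega(t)/R(t))\le2D\sqrt n$ for every $\omega$ and every possible transcript $t$. Therefore
$$I(\omega;T)\le\mathbb E_\omega\,\mathrm{KL}(P_\omega\|R)\le2D\sqrt n.\qquad\square$$

### B.3 Hiding the Planted Arm

**Lemma 8.** *Let $n=\lfloor c_*km^2/\rho^2\rfloor$ for a sufficiently small constant $c_*>0$. Under (1), there is a code such that, for every learner making at most $n$ queries, the transcript laws under $P_0$ and $P_1$ have total variation distance at most $0.04$.*

*Proof.* Write $r=\log M$. For large $C_0$ we have $r\ge m/600$ and $r\ge800$.

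*Step 1: posteriors that do not depend on the code.* Let $\overline{\mathcal X}$ be the arm set obtained by using all of $Q^q$ in place of the code. Consider all sequences $t$ of $n$ queries to $\overline{\mathcal X}$ with binary answers. Their number is at most
$$(4q|\overline{\mathcal X}|^2)^n\le\exp(Cnm\log(1/\rho)).$$
Let $L_t(\omega)$ be the product of the probabilities of the answers in $t$. Normalize $L_t$ to a distribution on $\omega$. Let $f_{t,a}$ be the density of its $a$-th marginal relative to the uniform distribution on $Q^q$. These functions depend on neither the code nor the learner.

Call $(t,a)$ *light* if $\mathbb E[f_{t,a}\log f_{t,a}]\le r/800$, where the expectation is uniform over $Q^q$. For a light pair, the inequality $u\log u\ge-1$ gives
$$\mathbb E\big[f_{t,a}\mathbf 1\{f_{t,a}>M^{1/4}\}\big]\le\frac{r/800+1}{r/4}\le0.01.$$
Thus $\min\{f_{t,a},M^{1/4}\}$ has mean at least $0.99$.

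*Step 2: choosing the code.* Draw the codewords independently and uniformly. Hoeffding's inequality, applied to the truncated density, shows that a given light pair satisfies
$$\frac1M\sum_{j=1}^Mf_{t,a}(c_j)\ge0.98\tag{3}$$
except with probability $\exp(-2\cdot10^{-4}\sqrt M)$. Since $\sqrt M\ge e^{m/1200}$, condition (1) makes the union bound over all light pairs smaller than $1/2$.

Condition (2) fails with probability at most $qM^2e^{-m/128}<1/2$. We can therefore fix a code that satisfies (2), and satisfies (3) for every light pair.

*Step 3: indistinguishability.* Condition on the learner's random seed and pad its run to exactly $n$ queries. Under $P_0$, the posterior density of $\omega_a$ is $f_{T,a}$. Hence
$$\frac{P_1(T)}{P_0(T)}=\frac1k\sum_{a=1}^k\frac1M\sum_{j=1}^Mf_{T,a}(c_j)\ge0.98\,\lambda(T),$$
where $\lambda(T)$ is the fraction of blocks $a$ for which $(T,a)$ is light.

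The blocks are independent under $P_0$, so $\sum_aI(\omega_a;T)\le I(\omega;T)$. Markov's inequality and Lemma 7 give
$$\mathbb E_0[1-\lambda(T)]\le\frac{800}{rk}\cdot24\rho\sqrt{qkn}\le0.02$$
for small $c_*$. The total variation distance is $\mathbb E_0(1-P_1/P_0)_+\le1-0.98^2<0.04$. $\square$

### B.4 Proof of Theorem 1

Take the code of Lemma 8 and a learner of cost $N$. Abort the learner if it exceeds $100N$ queries. On an instance satisfying its promise, this loses at most $0.01$ in success probability.

For Decide, accept if the learner reports a nonempty set. By Appendix B.1, the acceptance probability is at least $0.88$ under $P_1$ and at most $0.11$ under $P_0$.

For Find, reject unless the learner returns a code arm. If it does, test whether the arm's first score is $4\rho$ or at most $2\rho$, and accept in the former case. This takes $O(\rho^{-2})$ rewards, or duels against the origin, with error probability $0.01$. The acceptance probability is at least $0.87$ under $P_1$ and at most $0.02$ under $P_0$.

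In either case, Lemma 8 forces $100N+C\rho^{-2}>\lfloor c_*km^2/\rho^2\rfloor$. Since $m$ is large and $d=qkm$, we obtain $N\ge c\,dm/\rho^2$. $\square$

### B.5 The Cost of Each Modality

Maiti et al. (2026) prove a bound of the following order for rewards. We include a proof that covers duels and bounded scores.

**Lemma 9.** *Let $d\ge24$ and $\rho\le\varepsilon\le1/2$. On any arm set, a learner for Find makes at least $d/(12\varepsilon^2)$ worst-case expected queries to each modality whose parameter is not revealed.*

*Proof.* Run the learner with all parameters zero and standard Gaussian reward noise. Let $n$ be its expected number of queries to modality $\ell$. Let $\nu$ be the normalized expected counts of the arms in these queries, counting each member of a duel with weight $1/2$. If $n=0$, choose $\nu$ arbitrarily.

Let $A$ be the second-moment matrix of the equal mixture of $\nu$, the output distribution, and the uniform distribution on $\mathcal X$. Let $x^*$ maximize $x^\top A^{-1}x$. The maximum $L$ is at least $d$, which is the average under the mixture.

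Consider the alternative in which only $\theta_\ell$ changes, to $\theta=2\varepsilon A^{-1}x^*/L$. Then
$$|x^\top\theta|\le(x^*)^\top\theta=2\varepsilon\quad(x\in\mathcal X),\qquad\theta^\top A\theta\le4\varepsilon^2/d.$$
Both instances have $\Delta^\star=0$. The event $\widehat x^\top\theta>\varepsilon$ has probability at most $12/d\le1/2$ under the zero instance, and at least $0.9$ under the alternative.

A reward query contributes divergence $(x^\top\theta)^2/2$, and a duel contributes at most $((x-x')^\top\theta)^2/8$. The expected total is at most $\frac n2\mathbb E_\nu(x^\top\theta)^2\le6n\varepsilon^2/d$. This total is at least the binary divergence between the two probabilities of the event (Kaufmann et al., 2016, Lemma 1), which is at least $\mathrm{kl}(0.5,0.9)>1/2$. $\square$

## C Analysis of TwinElim

### C.1 Statistical Primitives

**Lemma 10 (Linear observations).** *On any arm set, for every $\phi\in\operatorname{conv}(\mathcal X-\mathcal X)$, $O(1)$ expected queries to modality $\ell$ give an observation of $\phi^\top\theta_\ell$ with conditionally centered, $O(1)$-sub-Gaussian error.*

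*Proof.* Draw $(x,x')$ with $\mathbb E(x-x')=\phi$. This adds a bounded centered error, so it suffices to estimate $z=(x-x')^\top\theta_\ell\in[-2,2]$ for $x\ne x'$. For rewards, query both arms and subtract.

For duels we use inverse binomial sampling (DeGroot, 1959). Repeat the duel until both outcomes have occurred. Let $G_1$ and $G_0$ be the times of the first win and the first loss of $x$. Return $Z=H_{G_0-1}-H_{G_1-1}$, where $H_j$ is the $j$-th harmonic number and $H_0=0$. With $p=\mu(z)$,
$$\mathbb EH_{G_1-1}=\sum_{j\ge1}\frac{(1-p)^j}{j}=-\log p.$$
Likewise $\mathbb EH_{G_0-1}=-\log(1-p)$, so $\mathbb EZ=z$. The number of duels $G=\max\{G_0,G_1\}$ satisfies $\Pr(G>j)\le2\mu(2)^j$, and $|Z|\le2\sqrt G$. $\square$

**Consequences for $\mathcal X_{k,m}$.** The set $\operatorname{conv}F$ contains the ball of radius $1/\sqrt q$ in its block. Comparing support functions, $\operatorname{conv}F_0$ contains the ball of radius $1/\sqrt q-\xi\ge1/(2\sqrt q)$. This gives three facts.

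**(a)** Each $\theta_\ell$ has norm at most $2\sqrt q$ on each block. Rounding from $F$ to a nearest arm of the block changes each score by at most $2\sqrt q\,\xi=\rho/150$.

**(b)** For any unit vector $z$ in a block, $O(1)$ expected queries give an observation of $s(z)$ with conditionally centered error of covariance at most $I$.

**(c)** A parameter can be estimated on one block to Euclidean accuracy $\xi$, with failure probability $e^{-m}$, using $O(m^2/\rho^2)$ expected queries. Indeed, average $b$ observations of each coordinate. A $1/2$-net of the sphere bounds the failure probability by $5^{qm}e^{-cb\xi^2}$, so $b=O(m/\rho^2)$ suffices.

**Lemma 11 (Ellipsoid estimation).** *Let $S\in\mathbb R^{m\times q}$ have operator norm at most $2q$. Suppose that $S^\top z$ can be observed for every unit $z$, with conditionally centered error of covariance at most $I$. For $0<\eta\le1$ and $0<\beta\le1/2$, $O(m\eta^{-2}\log(1/\beta))$ observations suffice to estimate $E=\{S^\top y:\|y\|\le1\}$ within Hausdorff distance $\eta$, with probability at least $1-\beta$.*

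*Proof.* Put $G=S^\top S$ and $G_\sigma=G+\sigma^2I$. A *trial at scale $\sigma$* draws $z$ uniformly from $Q$, forms two successive averages $Z,Z'$ of $\lceil m/\sigma^2\rceil$ observations at $z$, and returns $U=mZZ'^\top$.

Conditionally on the past, $\mathbb EU=G$. Since $\mathbb E(z^\top v)^4\le3\|v\|^4/m^2$, all $w,w'\in\mathbb R^q$ satisfy
$$\begin{aligned}\mathbb E(w^\top Uw')^2&\le\mathbb E\big[(m(z^\top Sw)^2+\sigma^2\|w\|^2)(m(z^\top Sw')^2+\sigma^2\|w'\|^2)\big]\\&\le3(w^\top G_\sigma w)(w'^\top G_\sigma w').\end{aligned}$$
Let $\widehat G$ be the symmetrized average of $J$ trials. The matrix $G_\sigma^{-1/2}(\widehat G-G)G_\sigma^{-1/2}$ has expected squared Frobenius norm at most $3q^2/J$. Except with probability $1/(4(q+1))$, therefore,
$$\|G_\sigma^{-1/2}(\widehat G-G)G_\sigma^{-1/2}\|\le C/\sqrt J.\tag{4}$$
We use (4) a total of $q+1$ times, so all uses succeed with probability at least $3/4$.

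First take $\sigma=\eta$ and a large constant $J$. Then $P=\widehat G+\eta^2I$ satisfies $G_\eta/2\preceq P\preceq3G_\eta/2$. Let its eigenvalues be $\sigma_1^2\ge\dots\ge\sigma_q^2$, with orthonormal eigenvectors $e_i$. The eigenvalues lie in $[\eta^2/2,8q^2]$; abort the run if they do not.

Next, for each $i$, run $J=\lceil C'\sigma_i^2/\eta^2\rceil$ trials at scale $\sigma_i$, using $O(m/\eta^2)$ observations. Use this run for the entries $(i,j)$ and $(j,i)$, $j\ge i$, of a symmetric matrix $\widetilde G$ in the basis $(e_i)$. For $j\ge i$ we have $e_j^\top G_{\sigma_i}e_j\le3\sigma_i^2$. By (4), these entries have error at most $c'\eta\sigma_i$, where $c'$ can be made arbitrarily small by increasing $C'$.

For a unit vector $w$ with coordinates $w_i$ in this basis, and small enough $c'$,
$$|w^\top(\widetilde G-G)w|\le2c'\eta\Big(\sum_j|w_j|\Big)\Big(\sum_i|w_i|\sigma_i\Big)\le2c'q\eta\sqrt{w^\top Pw}\le\frac\eta4\max\{\|Sw\|,\eta\}.$$
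Consequently $G^+=\widetilde G+\eta^2I/4$ is positive semidefinite, and
$$\big|\sqrt{w^\top G^+w}-\|Sw\|\big|\le\eta\qquad\text{for every unit } w.$$
The two terms are the support functions of $\{(G^+)^{1/2}u:\|u\|\le1\}$ and $E$. These sets are thus within Hausdorff distance $\eta$.

Finally, repeat $O(\log(1/\beta))$ times with accuracy $\eta/3$. With probability at least $1-\beta$, a strict majority of runs succeed. Return any estimate that is within $2\eta/3$ of a strict majority of the estimates. $\square$

### C.2 Proof of Lemma 2

Fix a block $a$ and a part $i$. Suppose that $t\ge1$ codewords satisfy $|\vartheta_{a,i}^\top c_{j,i}|>\|\vartheta_{a,i}\|/2$. A suitably signed sum of their $i$-th parts has norm greater than $t/2$. By (2), its squared norm is at most $t+t^2/8$. Hence $t<8$, and the block has at most $7q$ exceptional arms.

Now let $x=(u_1,\dots,u_q)/3$ be a non-exceptional code arm. Write $u_i=u_i^\parallel+u_i^\perp$, where $u_i^\parallel$ is the projection onto the span of $\vartheta_{a,i}$. Then $\|u_i^\parallel\|\le1/2$. For $\lambda\in\mathbb R^q$, define
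$$y(\lambda)_i=\tfrac13\big(u_i^\parallel+(1+\lambda_i)u_i^\perp\big).$$

The $q-1$ homogeneous linear equations $\theta_\ell^\top(y(\lambda)-x)=0$, for $\ell\ne\ell_0$, have a nonzero solution $\lambda$. Scale it so that $\|\lambda\|_\infty=1$ and some coordinate equals $-1$. Every part of $y=y(\lambda)$ then has norm at most $2/3$, and one has norm at most $1/6$. Thus $y\in F$.

All scores of $x$ and $y$ agree, except possibly score $\ell_0$. Since $y-x$ is orthogonal to $\vartheta$,
$$|\theta_{\ell_0}^\top(y-x)|=|(\theta_{\ell_0}-\vartheta)^\top(y-x)|\le\xi\sqrt q/3=\rho/900.$$

If the parameters are linearly dependent and $\vartheta=0$, then all $q$ equations together have rank at most $q-1$. The same construction preserves every score. $\square$

### C.3 Proof of Theorem 3

Each function $\psi$ in Algorithm 1 is 1-Lipschitz for $\|\cdot\|_\infty$. We first analyze one call to Maximize.

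*Estimating a block value.* For part $i$ of a block, let $S_i$ have the restrictions of $\theta_1,\dots,\theta_q$ as columns, and let $E_i=\{S_i^\top y:\|y\|\le1\}$. Then
$$s(F)=\bigcup_{i=1}^q\Big(\tfrac16E_i+\sum_{i'\ne i}E_{i'}\Big).$$
By (a) and (b), Lemma 11 applies to every $E_i$. Estimate the scores of the at most $7q$ exceptional arms directly, using Lemma 10. This estimates $V_a$ within $\eta$, with failure probability $\beta$, using $O(m\eta^{-2}\log(1/\beta))$ expected queries.

*Selecting a block.* We use median elimination (Even-Dar et al., 2002). In round $t\ge1$, estimate each surviving $V_a$ with
$$\eta_t=\frac\rho{240}\Big(\frac34\Big)^t,\qquad\beta_t=\frac{2^{-t}}{120(q+1)}.$$
Keep the better half of the blocks, rounded up, and stop when one remains.

The best surviving value drops by more than $2\eta_t$ only if the best block is misestimated or at least half of the blocks are. By Markov's inequality, this has probability at most $3\beta_t$. The total loss is therefore at most $\rho/40$, except with probability $1/(40(q+1))$. The expected cost is
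$$O\Big(\sum_{t\ge1}\frac k{2^t}\cdot\frac{mt}{\rho^2}\Big(\frac{16}9\Big)^t\Big)=O(d/\rho^2).$$

*Selecting an arm.* By (c), another $O(m^2/\rho^2)$ expected queries estimate the scores of all vectors of norm at most $\sqrt q$ in the selected block within $\rho/300$, except with probability $qe^{-m}$. Relative to $\max_{x\in\mathcal X}\psi(s(x))$, the losses from twins, elimination, estimation and rounding total at most
$$\frac\rho{900}+\frac\rho{40}+\frac{2\rho}{300}+\frac\rho{150}<\frac\rho{20}.$$
Both the true value of the returned arm and its reported value are therefore within $\rho/10$ of the maximum.

*Combining the calls.* All $q+1$ calls succeed with probability at least $0.95$. Then $|\widehat h_\ell-h_\ell|\le\rho/10$, so the last objective is uniformly within $\rho/10$ of $-\Delta$. This gives both inequalities of the theorem.

To obtain advice, apply (c) to one modality on all $k$ blocks. The expected cost is $O(km^2/\rho^2)$, and the failure probability is at most $ke^{-m}\le0.05$. $\square$

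### C.4 Proof of Corollary 4

For $k=m$, condition (1) follows from $m\ge C\log(1/\rho)$ with $C$ large. Take the code of Theorem 1. Theorem 3 gives all the upper bounds; for item 3, obtain the advice from the modality with the largest budget. At $\varepsilon=9\rho$, Lemma 9 requires $\Omega(d/\rho^2)$ queries to each unknown modality. Theorem 1 requires $\sum_\ell n_\ell=\Omega(d^{3/2}/\rho^2)$ when all are unknown. $\square$

### C.5 Proof of Theorem 5

Let $\Phi=\mathcal X-\mathcal X$. By Kiefer & Wolfowitz (1960), we can change coordinates so that $\Phi$ lies in the unit ball and some distribution on $\Phi$ has second moment $I/d$. For standard Gaussian $g$, put $w=\mathbb E\max_{\phi\in\Phi}\phi^\top g$. Since $\Phi$ is symmetric and contains a unit vector,
$$\sqrt{2/\pi}\le w\le2\sqrt{\log K}.$$

*The fused problem costs $O(dw^2/\rho^2)$.* This is the fixed-design argument of Katz-Samuels et al. (2020) and Maiti et al. (2026). For $n\ge180d$, design rounding gives $\phi_1,\dots,\phi_n\in\Phi$ with $\sum_t\phi_t\phi_t^\top\succeq nI/(2d)$ (Allen-Zhu et al., 2021). Observe these directions in each modality using Lemma 10.

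The least-squares error $e$ is centered and sub-Gaussian with variance proxy $O(d/n)$ in every unit direction. Talagrand's comparison inequality (Vershynin, 2018, Section 8.6) gives
$$\mathbb E\max_{\phi\in\Phi}\phi^\top e\le Cw\sqrt{d/n}.$$
This maximum bounds the error of every estimated gap in that modality. With $n=O(dw^2/\rho^2)$, all fused gaps are estimated within $\rho/3$ with probability at least $0.9$, which solves both tasks.

*One modality costs $\Omega((d+w^4)/\rho^2)$.* Lemma 9 gives the term $d$, so we may assume $w\ge200$. Fix $x_0\in\mathcal X$ and let $\Pi$ project onto $x_0^\perp$. Use standard Gaussian noise and the prior $\theta=\sigma\Pi g$, where $\sigma=6\rho/w$. Then $x^\top\theta=\sigma a_x^\top g$, where $a_x=\Pi(x-x_0)$ has norm at most 1.

The variable $\max_xa_x^\top g$ has mean in $[(w-1)/2,w/2]$. It is 1-Lipschitz in $g$, so its variance is at most 1. By Chebyshev's inequality and symmetry, with probability at least $0.99$ the best score is at least $2\rho$ and all scores lie in $[-6\rho,6\rho]$. A learner of cost $N$, truncated at $n=\lfloor100N\rfloor$ queries, therefore outputs an arm of score greater than $\rho$ with probability at least $0.88$.

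Given the transcript, $g$ is Gaussian with some mean $\bar g$ and covariance $(I+\sigma^2V)^{-1}$, where $V=\sum_ta_{x_t}a_{x_t}^\top$. Hence
$$\mathbb E\|\bar g\|^2=\mathbb E\operatorname{tr}\big(I-(I+\sigma^2V)^{-1}\big)\le\sigma^2n.$$
The posterior is symmetric about $\bar g$, so
$$0.88\le\Pr(\widehat x^\top\theta>\rho)\le\tfrac12+\Pr(\sigma\|\bar g\|>\rho)\le\tfrac12+\sigma^4n/\rho^2.$$
Thus $N=\Omega(w^4/\rho^2)$.

The theorem follows from $dw^2\le\sqrt d\,(d+w^4)$ and $dw^2\le4d\log K$. $\square$
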